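# Joint discretization in a Bayesian network with known structure: trading bins for divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous variables of a Bayesian network are often replaced by discrete ones, and the Kullback-Leibler divergence measures what is lost. Marella, Mezzini and Vicard showed that, for one continuous variable with discrete parents, optimal cuts lie on the initial grid, so that a fixed number of them can be found in polynomial time. We treat any number of continuous variables, assuming a known graph and a density that is constant on the cells of an initial grid. We prove that optimal cuts can still be chosen on the grid. Let $r\ge2$ be the largest number of continuous variables among a node and its parents, and let $0<\varepsilon\le1/2$. Given the joint table of each node and its parents, a deterministic polynomial-time algorithm comes within a factor $1+\varepsilon$ of the least divergence attainable with prescribed numbers of bins. It uses at most $32r\varepsilon^{-(1-1/r)}$ times the prescribed number for each variable. For every $r\ge 2$, no polynomial-time algorithm achieves an exponent smaller than $1-1/r$ unless P = NP.

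**JEL Classification:** C14, C61.

**Keywords:** Discretization, Kullback-Leibler divergence, Bayesian networks, approximation algorithms.

## 1 Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution for each node. Many methods for BNs require finite state spaces, so continuous variables are commonly cut into intervals, or *bins*. The bins of a variable enter its own table and the tables of all its children. Good cuts for one variable therefore depend on the cuts of the others.

Friedman and Goldszmidt (1996), Monti and Cooper (1998) and Chen et al. (2017) handle this interaction by local search. They improve a description length or a Bayesian score one variable at a time, with no guarantee relative to the joint optimum. Kozlov and Koller (1997) use the Kullback-Leibler (KL) divergence to guide a recursive splitting of multidimensional domains.

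Marella et al. (2015) minimize the KL divergence from a fine initial histogram, for one continuous variable with discrete parents. Their Theorem 1 states that an optimal sequence without redundant cuts is contained in the initial grid. Their Corollary 2 deduces polynomial solvability for a fixed number of bins. Dynamic programming removes the restriction on that number (Bellman (1961); Chen et al. (2017)). The case of several continuous variables in a known DAG is the first question that they leave open.

Here we address that case. A *family* consists of a node and its parents, and $r$ denotes the largest number of continuous variables in a family. Marella et al. (2015) have $r=1$. As in their work, the density is constant on the cells of an initial grid. It is given through the joint tables of the families. Let OPT be the least increase in KL divergence over the initial grid when each continuous variable $X_j$ has at most $h_j$ bins. We prove three results.

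* In every DAG, OPT is attained on the initial grid (Theorem 1). The theorem of Marella et al. (2015) is a special case of this theorem.
* For $r\ge2$ and $0<\varepsilon\le 1/2$, an increase of at most $(1+\varepsilon)\mathrm{OPT}$ is obtained in polynomial time with at most $32r\varepsilon^{-(1-1/r)}h_j$ bins for each $X_j$ (Theorem 5). The graph, $r$ and the $h_j$ are all part of the input.
* Unless P = NP, for each fixed $r\ge2$ this number of bins is the best possible in polynomial time, up to a constant times a power of $\log(1/\varepsilon)$ (Theorem 6). Without extra bins no constant factor can be guaranteed, under the same assumption (Proposition 7).

The closest guarantees known to us concern grid partitions of a single array. Muthukrishnan et al. (1999) and Muthukrishnan and Suel (2005) consider superadditive criteria such as squared error, and allow constant factors in both the total error and the number of cuts. They place cuts at weighted quantiles and reweight repeatedly, in the manner of Brönnimann and Goodrich (1995). We borrow this device. With a single grid of quantiles, our analysis gives the factor $1+\varepsilon$ at the price of order $rh_j/\varepsilon$ bins. To reach the optimal exponent we bound OPT from below by a whole hierarchy of grids, and then keep a thin random part of the hierarchy. For the related problem of separating planar points by axis-parallel lines, see Călinescu et al. (2005) and Kratsch et al. (2021).

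Section 2 sets up the problem, proves the grid property and develops the algorithm. Section 3 contains the lower bounds. Section 4 lists the questions that remain.

## 2 Discretization algorithm for a whole network

Let $G$ be a DAG on $X_1,\dots,X_q$, with families $F_i=\{i\}\cup pa(i)$. The variables indexed by $C$ are continuous, and the others have finitely many states. Thus $r=\max_i|F_i\cap C|$. For $j\in C$ we are given an initial sequence $\delta_j=(d^j_0<\dots<d^j_{k_j})$ with $k_j\ge2$, and $X_j$ ranges over $[d^j_0,d^j_{k_j})$. For each configuration of the discrete variables, the joint density $f$ is constant on the cells of the grid $\delta=(\delta_j)$. It may vanish on some cells, and it need not factorize along $G$. The histogram of a sample is an example.

A *discretization* $\beta=(\beta_j)_{j\in C}$ gives each $X_j$ a finite increasing sequence of real numbers with the same endpoints as $\delta_j$. Its interior points are the *cuts*, and the half-open intervals between consecutive points are the *bins*. A *box* of family $i$ is a product with one half-open interval, called a *side*, for each continuous member of $F_i$, and one state for each discrete member. Let $\mathcal Q_i(\beta)$ be the set of boxes whose sides are bins of $\beta$. The elements of $\mathcal Q_i(\delta)$ are the *cells* of the family.

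Let $\mu_i$ be the distribution of $X_{F_i}$. Let $\nu_i$ be the product of the distribution of $X_{pa(i)}$ with Lebesgue measure for $X_i$, or with counting measure if $X_i$ is discrete. The discretized network has density

$$f_\beta(x)=\prod_{i=1}^q\frac{\mu_i(Q_i(x))}{\nu_i(Q_i(x))}, \tag{1}$$

where $Q_i(x)\in\mathcal Q_i(\beta)$ contains $x_{F_i}$. Each factor is the conditional probability of a bin or state given the discretized parents, spread uniformly over the bin. For parent configurations of probability zero we take a uniform factor. The *loss* of $\beta$ is

$$\Lambda(\beta)=KL(f\|f_\beta)-KL(f\|f_\delta).$$

If $f$ factorizes along $G$, then $f_\delta=f$ and the loss is the divergence itself. In general $KL(f\|f_\delta)$ is a nonnegative constant, so an approximation factor for $\Lambda$ also holds for $KL(f\|f_\beta)$. Given integers $1\le h_j\le k_j$, OPT is the infimum of $\Lambda(\beta)$ over discretizations with at most $h_j$ bins for every $X_j$. A discretization of this kind that attains OPT is *optimal*.

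Logarithms are natural unless a base is shown. Put $\xi(m,n)=m\log(m/n)$ for $m,n>0$, and $\xi(0,n)=0$ for $n\geq 0$. This function is convex and positively homogeneous. The log-sum inequality (Cover and Thomas (2006)) states that

$$\xi(u+u')\le\xi(u)+\xi(u'), \tag{2}$$

with equality exactly when the vectors $u,u'$ are linearly dependent. The density $\varphi_i=d\mu_i/d\nu_i$ is constant on cells. Define the *cost* of a measurable set $D$ by

$$c_i(D)=\int_D\varphi_i\log\varphi_i\,d\nu_i-\xi(\mu_i(D),\nu_i(D)).$$

By Jensen's inequality and (2),

$$c_i(D)\ge0,\qquad c_i(D\cup D')\ge c_i(D)+c_i(D')\quad\text{for disjoint }D,D'. \tag{3}$$

Taking the expected logarithm of (1), for $\beta$ and for $\delta$, gives

$$\Lambda(\beta)=\sum_{i=1}^q\ \sum_{Q\in\mathcal Q_i(\beta)}c_i(Q). \tag{4}$$

Families without continuous members contribute zero and are disregarded from now on.

Call $\beta$ *minimal* if deleting any one of its cuts strictly increases the loss. The first result extends the concavity argument of Marella et al. (2015). Fayyad and Irani (1992) used a similar argument for class entropy.

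**Theorem 1.** *(i) For every discretization $\beta$ there is a discretization $\beta'$, with no more bins for any variable, such that $\Lambda(\beta')\le\Lambda(\beta)$ and $\beta'_j\subseteq\delta_j$ for all $j$. In particular, OPT is attained on the initial grid.*

*(ii) Let $\beta$ be optimal and minimal, and let $j\in C$. Suppose that for every child $i$ of $j$ the density of $X_{pa(i)}$ is positive on its whole range. Then $\beta_j\subseteq\delta_j$.*

*Proof.* Let $b$ be a cut of $\beta_j$ outside $\delta_j$, and let $b^-<b<b^+$ be its neighbours in $\beta_j\cup\delta_j$. For $z\in[b^-,b^+]$, let $\beta(z)$ be obtained by moving $b$ to $z$. If $z$ is another point of $\beta_j$, the cut disappears.

The boxes that depend on $z$ come in pairs. The two boxes of a pair belong to the same family $F_i\ni j$, lie on the two sides of $z$, and agree in all other coordinates. Let $u^-(z)$ and $u^+(z)$ be the values of $(\mu_i,\nu_i)$ on them. Since $(b^-,b^+)$ contains no point of $\delta_j$, each pair has a vector $v$ such that

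$$u^-(z)=u^-(b)+(z-b)v,\qquad u^+(z)=u^+(b)-(z-b)v .$$

By (4),

$$\Lambda(\beta(z))=\text{constant}-\sum_{\text{pairs}}\big[\xi(u^-(z))+\xi(u^+(z))\big]. \tag{5}$$

This is concave in $z$, so one of the moves to $b^-$ or $b^+$ does not increase the loss. Either move reduces the number of cuts outside the initial grid. Repeating it proves (i).

In (ii), the concave function (5) has a minimum at the interior point $b$, so it is constant. Each of the convex functions $\xi(u^\pm(z))$ is then affine. Consider a pair with $v\ne0$. The equality case of (2) shows that $u^-(b^-)$ and $u^-(b^+)$ are linearly dependent. Their difference is a nonzero multiple of $v$, so both are multiples of $v$, and so is $u^-(b)$. The same holds for $u^+(b)$. Hence

$$\xi(u^-(b))+\xi(u^+(b))=\xi(u^-(b)+u^+(b)). \tag{6}$$

If $i$ is a child of $j$, the second coordinate of $v$ is positive by hypothesis. If $i=j$, that coordinate is the probability of the parent configuration, so $v=0$ implies $u^\pm(b)=0$. Thus (6) holds for every pair. Deleting $b$ therefore leaves the loss unchanged, contrary to minimality. □

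The hypothesis in (ii) is empty for a variable without children, which gives Theorem 1 of Marella et al. (2015).

When $r=1$, the loss (4) separates into one term for each continuous variable, and each term is additive over bins. Part (i) and the usual dynamic program then give the exact optimum. For the rest of this section let $r\ge2$ and $0<\varepsilon\le1/2$, and let $L$ be the integer with

$$2/\varepsilon<2^L\le4/\varepsilon .$$

There are three steps.

**Step 1** From weights on the possible cuts, build nested grids of levels $0,\dots,L$.

**Step 2** Adjust the weights so that the nested grids give a lower bound on OPT.

**Step 3** Select a small subset of their cuts whose loss nearly meets this bound.

### 2.1 Step 1

Let $P_j$ be the set of interior points of $\delta_j$. Points belonging to different variables are regarded as distinct. Give every $p\in P_j$ a weight $w(p)>0$, and put $Z_j=w(P_j)$. Set $\kappa_j(0)=d^j_0$, $\kappa_j(1)=d^j_{k_j}$ and

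$$\kappa_j(u)=\min\{p\in P_j:\ w(P_j\cap(-\infty,p])\ge uZ_j\},\qquad0<u<1.$$

For $0\le\ell\le L$ put $n_{j,\ell}=2^{\ell+1}rh_j$. The *intervals of level $\ell$* are

$$I_{j,\ell,a}=\big[\kappa_j(a/n_{j,\ell}),\ \kappa_j((a+1)/n_{j,\ell})\big),\qquad a=0,\dots,n_{j,\ell}-1 .$$

Some of them may be empty. For $\ell<L$, the interval $I_{j,\ell,a}$ is the union of its two *halves* $I_{j,\ell+1,2a}$ and $I_{j,\ell+1,2a+1}$. Their common endpoint is its *median*.

The points up to and including the left endpoint of $I_{j,\ell,a}$ weigh at least $aZ_j/n_{j,\ell}$. The points strictly below its right endpoint weigh at most $(a+1)Z_j/n_{j,\ell}$. Therefore

$$\frac{h_j\,w(P_j\cap\operatorname{int}I_{j,\ell,a})}{Z_j}\le\frac{2^{-\ell}}{2r}. \tag{7}$$

A *box of level $\ell$* is a nonempty box all of whose sides are intervals of level $\ell$. Let $\mathcal T$ be the collection of these boxes over all families and levels. Each box $Q$ carries its family $i$ and its level $\ell(Q)$ as labels, and we write $c(Q)$ for $c_i(Q)$. The *successors* of $Q$ are the boxes of the same family and of the next level that it contains. When $\ell(Q)<L$ they partition $Q$. This makes $\mathcal T$ a forest. Put

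$$\Delta(Q)=c(Q)-\sum_{Q'\text{ successor of }Q}c(Q'),$$

so that $\Delta(Q)=c(Q)$ at level $L$. By (3), $\Delta(Q)\ge0$. The sum of $\Delta$ over the full subtree rooted at $Q$ is $c(Q)$.

A cut of $X_j$ *crosses* $Q$ if $Q$ has a side for $X_j$ and the cut lies in the interior of that side.

**Lemma 2.** *(i) For every discretization $\beta$,*

$$\Lambda(\beta)\ \ge\sum_{Q\in\mathcal T\text{ crossed by no cut of }\beta}\Delta(Q).$$

*(ii) Let $\mathcal B\subseteq\mathcal T$ consist of boxes of level less than $L$, and contain all ancestors of its members. Suppose that $\beta$ contains the endpoints of all intervals of level $0$ and the medians of all sides of boxes in $\mathcal B$. Then*

$$\Lambda(\beta)\le\sum_{Q\in\mathcal T\setminus\mathcal B}\Delta(Q).$$

*Proof.* In both parts the set of boxes being summed is closed under taking successors. It is therefore a disjoint union of full subtrees, and the sum is the total cost of their roots. Within one family these roots are disjoint sets.

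In (i), each root lies in a single box of $\mathcal Q_i(\beta)$. By (3), the cost of that box is at least the total cost of the roots inside it. Now apply (4).

In (ii), every box of level $L$ is summed, so the roots partition the range of each family. All proper ancestors of a root belong to $\mathcal B$. By induction on the level, the endpoints of its sides belong to $\beta$. Each root is thus a union of boxes of $\mathcal Q_i(\beta)$, and (3) and (4) give the claim. □

### 2.2 Step 2

For the forest $\mathcal T$ define

$$W=\sum_Q\Delta(Q),\qquad A=\sum_Q2^{-\ell(Q)}\Delta(Q),\qquad \Psi=W-A .$$

For a possible cut $p$, let $g(p)$ be the sum of $\Delta(Q)$ over the boxes that $p$ crosses. Then $0\le g(p)\le W$.

Start with all weights equal to $1$, and perform

$$T=2^{L+2}\sum_{j\in C}h_j\lceil\log_2k_j\rceil$$

rounds. In each round, build $\mathcal T$ from the current weights. If $W=0$, stop and keep this forest. Otherwise multiply every $w(p)$ by $1+g(p)/W$. If all $T$ rounds are completed, keep the forest with the smallest $\Psi$.

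The next proof uses the standard potential argument for multiplicative weights (Arora et al. (2012)).

**Lemma 3.** *The forest kept in Step 2 satisfies $\Psi\le\mathrm{OPT}$.*

*Proof.* If $W=0$ then $\Psi=0$. So assume that all rounds are completed, and mark the quantities of round $t$ by a subscript. Put

$$\gamma_t(p)=\frac{g_t(p)}{W_t},\qquad \bar\gamma_{j,t}=\sum_{p\in P_j}\frac{w_t(p)}{Z_{j,t}}\,\gamma_t(p).$$

A box has at most $r$ sides. Exchanging sums and using (7), we get

$$\sum_{j\in C}h_j\bar\gamma_{j,t}\le\frac1{W_t}\sum_Q\Delta_t(Q)\cdot r\cdot\frac{2^{-\ell(Q)}}{2r}=\frac{A_t}{2W_t}. \tag{8}$$

Round $t$ multiplies $Z_j$ by $1+\bar\gamma_{j,t}\le\exp(\bar\gamma_{j,t})$. It multiplies $w(p)$ by at least $2^{\gamma_t(p)}$, because $0\le\gamma_t(p)\le1$. Initially $Z_j\le k_j$, and $w(p)\le Z_j$ holds throughout for $p\in P_j$. Since $\log_2e<3/2$,

$$\sum_t\gamma_t(p)\le\log_2k_j+\frac32\sum_t\bar\gamma_{j,t},\qquad p\in P_j. \tag{9}$$

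By Theorem 1(i), some optimal discretization lies on the initial grid. Let $P^*$ be its set of cuts, so that $|P^*\cap P_j|\le h_j$. Sum (9) over $P^*$, and use (8) and $A_t/W_t\ge2^{-L}$:

$$\sum_t\sum_{p\in P^*}\gamma_t(p)\le\frac{T2^{-L}}4+\frac34\sum_t\frac{A_t}{W_t}\le\sum_t\frac{A_t}{W_t}.$$

Hence $\sum_{p\in P^*}g_t(p)\le A_t$ in some round $t$. For this round, Lemma 2(i) gives

$$\mathrm{OPT}\ge W_t-\sum_{p\in P^*}g_t(p)\ge W_t-A_t=\Psi_t .$$

The forest that is kept has $\Psi\le\Psi_t$. □

At this point one could return the whole grid of level $L$. Its loss is $\sum_{\ell(Q)=L}\Delta(Q)\le\Psi/(1-2^{-L})$, but it may have order $rh_j/\varepsilon$ bins. The next step obtains the same bound on the loss from a small part of that grid.

### 2.3 Step 3

Since $\Psi=\sum_Q(1-2^{-\ell(Q)})\Delta(Q)$, it is enough to split a box of level $\ell$ with probability $2^{-\ell}$. If the variables are treated independently, each side needs to be split only with probability about $2^{-\ell/r}$.

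An interval of level $\ell$ is reached from one of level $0$ by $\ell$ successive choices of a half. Record these choices as $\omega_1,\dots,\omega_\ell\in\{0,1\}$. For every $j\in C$ choose bits $\sigma_{j,s}$, $1\le s\le L/r$. Call an interval of $X_j$ of level $\ell<L$ *active* if

$$\omega_{rs}=\sigma_{j,s}\qquad\text{for }s=1,\dots,\lfloor\ell/r\rfloor .$$

Thus only one half stays active at every $r$th level, and both halves stay active at the other levels. Let $\beta^\sigma_j$ consist of the endpoints of the intervals of level $0$ and the medians of all active intervals of $X_j$.

**Lemma 4.** *For every $\sigma$, the sequence $\beta_j^\sigma$ has at most $8rh_j2^{L(1-1/r)}$ bins. One can choose $\sigma$ deterministically so that $\Lambda(\beta^\sigma)\le\Psi/(1-2^{-L})$.*

*Proof.* There are $2rh_j2^{m_\ell}$ active intervals of $X_j$ at level $\ell$, where $m_\ell=\ell-\lfloor\ell/r\rfloor$. The sequence $m_\ell$ is nondecreasing, and it takes each value at most twice because $r\ge2$. Also $m_{L-1}=L-\lceil L/r\rceil\le L(1-1/r)$. The number of bins is therefore at most

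$$2rh_j\Big(1+\sum_{\ell=0}^{L-1}2^{m_\ell}\Big)\le 2rh_j\cdot4\cdot2^{m_{L-1}}\le8rh_j2^{L(1-1/r)}.$$

Let $\mathcal B$ be the set of boxes all of whose sides are active. It satisfies the hypotheses of Lemma 2(ii), so

$$\Lambda(\beta^\sigma)\le U(\sigma):=\sum_{Q\notin\mathcal B}\Delta(Q).$$

Let the bits be independent and uniform. A box of level $\ell<L$ with $s\le r$ sides belongs to $\mathcal B$ with probability $2^{-s\lfloor\ell/r\rfloor}\ge2^{-\ell}$. Hence

$$\mathbb E\,U\le\sum_{\ell(Q)<L}(1-2^{-\ell(Q)})\Delta(Q)+\sum_{\ell(Q)=L}\Delta(Q)\le\frac{\Psi}{1-2^{-L}} .$$

Now fix the bits one at a time, never increasing the conditional expectation of $U$. This expectation is explicit: for $\ell(Q)<L$, the event $Q\in\mathcal B$ prescribes the values of certain bits. Its conditional probability is $0$ if a fixed bit disagrees, and otherwise is $2^{-u}$, where $u$ is the number of these bits not yet fixed. □

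The input lists the sequences $\delta_j$ and, for each family $i$, the $N_i$ cells of positive probability together with their probabilities. For a sample of $N$ units, $N_i\le N$ however large the family is. Put

$$S=\sum_i|F_i|N_i+\sum_{j\in C}k_j,\qquad H=\sum_{j\in C}h_j .$$

We can now state the main result.

**Theorem 5.** *Let $r\ge2$ and $0<\varepsilon\le1/2$. From the family tables, a deterministic algorithm finds a discretization $\beta$ on the initial grid such that*

$$\Lambda(\beta)\le(1+\varepsilon)\,\mathrm{OPT}$$

*and every $\beta_j$ has at most $32\,r\,\varepsilon^{-(1-1/r)}h_j$ bins. It uses $O(\varepsilon^{-1}HS\log^3S)$ arithmetic operations, comparisons and evaluations of logarithms. For rational input, the same guarantees on loss and bins are obtained in time polynomial in the input length.*

*Proof.* If $1/\varepsilon\ge S^2$, return $\delta$. Its loss is zero, and $k_j\le S\le\varepsilon^{-1/2}$ is within the bound on bins. Otherwise $L=O(\log S)$, and we run Steps 1–3. By Lemmas 3 and 4, the loss is at most $\mathrm{OPT}/(1-\varepsilon/2)\le(1+\varepsilon)\mathrm{OPT}$. The number of bins is at most $8rh_j(4/\varepsilon)^{1-1/r}\le32r\varepsilon^{-(1-1/r)}h_j$.

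Consider the work in one round. The initial interval $[d^j_s,d^j_{s+1})$ lies in $I_{j,\ell,a}$, where $a$ is the largest integer below $n_{j,\ell}$ with $aZ_j/n_{j,\ell}\le w(P_j\cap(-\infty,d^j_s])$. Prefix sums and binary search give all these indices. A box with $\mu_i(Q)=0$ has $c(Q)=\Delta(Q)=0$ and is not stored. So each family has at most $N_i$ stored boxes per level.

At each level, sort the listed cells by their interval indices and discrete states, with the parent coordinates first. Summing over groups gives $\mu_i(Q)$, the probability of the parent configuration, $\nu_i(Q)$ and $c(Q)$. Each side of a stored box adds $\Delta(Q)$ to $g$ on a run of consecutive grid points, so prefix sums give $g$. A round thus costs $O(LS\log S)$, and there are $O(\varepsilon^{-1}H\log S)$ rounds.

In Step 3, fixing a bit of $X_j$ requires one pass through the stored boxes of the families containing $j$. This costs $O(L^2S)$ in total. Listing the cuts costs $O(\varepsilon^{-1}rH\log S)$, and $r\le S$. This proves the operation count.

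It remains to treat finite precision. For a stored box,

$$\Delta(Q)=\mu_i(Q)\sum_{Q'}\frac{\mu_i(Q')}{\mu_i(Q)}\log\frac{\mu_i(Q')/\mu_i(Q)}{\nu_i(Q')/\nu_i(Q)},$$

where $Q'$ ranges over the successors of $Q$, or over its cells if $\ell(Q)=L$. The sum is the KL divergence between two distributions whose entries are rationals of polynomial length. By Pinsker's inequality, $\Delta(Q)$ is either zero or at least $2^{-\pi}$, where $\pi$ is a fixed polynomial in the input length. We can therefore compute, in polynomial time, dyadic rationals $\Delta'(Q)$ of polynomial length with

$$\Delta(Q)/(1+\varepsilon/4)\le\Delta'(Q)\le\Delta(Q).$$

Use $\Delta'$ in place of $\Delta$ in Steps 2 and 3. Each weight is a product of at most $T$ rationals of polynomial length, and $T$ is polynomial in $S$. All further arithmetic can thus be done exactly. The proof of Lemma 3 uses only the nonnegativity of $\Delta$ and the inequality of Lemma 2(i), and both hold for $\Delta'$. Step 3 then gives $\sum_{Q\notin\mathcal B}\Delta'(Q)\le\mathrm{OPT}/(1-2^{-L})$. By Lemma 2(ii) and $\varepsilon\le1/2$,

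$$\Lambda(\beta)\le\frac{1+\varepsilon/4}{1-\varepsilon/2}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}. \qquad □$$

If the optimum is taken over cuts on the initial grid, Lemmas 2–4 use no property of the costs other than (3) and (4). They therefore apply also to the array problem of Muthukrishnan et al. (1999), where the cost of a block is its sum of squared deviations from its mean. For a two-dimensional array, the algorithm comes within $1+\varepsilon$ of the best $p\times p$ grid with at most $16p(4/\varepsilon)^{1/2}=32p/\sqrt\varepsilon$ intervals on each axis.

## 3 A Hardness Study

We now show that the exponent in Theorem 5 is optimal unless P = NP. The densities constructed in this section factorize along their graphs, so the lower bounds apply both to $\Lambda(\beta)$ and to $KL(f\|f_\beta)$.

An instance of Max $r$-CSP$_R$ has variables with values in $\{1,\dots,R\}$ and constraints that each depend on at most $r$ variables. The aim is to satisfy as many constraints as possible. Manurangsi et al. (2022) prove the following. For each $r\ge2$ there is a constant $B_r\ge1$ such that, for all sufficiently large $R$, it is NP-hard to approximate this maximum within the factor

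$$\alpha(R)=B_r(\log R)^{r/2}/R^{r-1}. \tag{10}$$

**Theorem 6.** *For every $r\ge2$ there is $b_r>0$ such that the following holds for every sufficiently small fixed $\varepsilon>0$. Put*

$$K=\frac{b_r\,\varepsilon^{-(1-1/r)}}{(\log(1/\varepsilon))^{r/2}} .$$

*Consider networks with at most $r$ continuous variables in each family and with all $h_j=4$. Unless P = NP, no polynomial-time algorithm returns, for every such network, a discretization with at most $Kh_j$ bins for each $X_j$ and loss at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Suppose that such an algorithm exists. Take an instance of Max $r$-CSP$_R$ with optimum $v^*$; the constant $R$ is chosen below. By adding dummy variables, we may assume that each constraint has exactly $r$ distinct variables. A *term* is a constraint together with an assignment of its variables that satisfies it. Let $M$ be the number of terms. An assignment of all the variables satisfies as many constraints as there are terms that agree with it.

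For each variable $j$ of the instance, create a root $X_j$ that is uniform on $[0,2R)$, with $\delta_j=(0,1,\dots,2R)$. The roots are independent. Let $\psi_a$ equal $1$ on $[2a-2,2a-1)$, $-1$ on $[2a-1,2a)$, and $0$ elsewhere. For each term $e$, assigning values $a_1,\dots,a_r$ to variables $j_1,\dots,j_r$, create a child $Y_e\in\{-1,1\}$ of $X_{j_1},\dots,X_{j_r}$ with

$$P(Y_e=y\mid x)=\frac12\Big(1+y\prod_{s=1}^r\psi_{a_s}(x_{j_s})\Big).$$

The family tables are explicit and have constant size.

The families of the roots have cost zero. Let $\mathbb H$ denote entropy and put $\tau=R^{-r}\log2$. The family of $Y_e$ contributes

$$\mathbb H(Y_e\mid\text{bins of its parents})-(1-R^{-r})\log2\ \in[0,\tau]$$

to the loss. This contribution is $0$ if every $\beta_{j_s}$ contains $2a_s-2$, $2a_s-1$ and $2a_s$. It is $\tau$ if some $\beta_{j_s}$ has no cut in $(2a_s-2,2a_s)$. Indeed, $\psi_{a_s}$ then has integral zero on every bin of $X_{j_s}$, so by independence $Y_e$ is uniform given the bins of its parents.

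Cut each $X_j$ at the three points corresponding to its value in an optimal assignment. This uses at most four bins and shows that $\mathrm{OPT}\le\tau(M-v^*)$.

Let $\beta$ be the output of the algorithm. Let $\mathcal A_j$ be the set of values $a$ such that $\beta_j$ has a cut in $(2a-2,2a)$, so that $|\mathcal A_j|\le4K$. Let $M'$ be the number of terms with $a_s\in\mathcal A_{j_s}$ for all $s$. Then

$$\tau(M-M')\le\Lambda(\beta)\le(1+\varepsilon)\tau(M-v^*),$$

and hence $v^*\le M'+\varepsilon M$.

A uniformly random assignment satisfies $M/R^r$ constraints on average. Choosing each value independently and uniformly from $\mathcal A_j$, or arbitrarily when $\mathcal A_j$ is empty, satisfies at least $M'/(4K)^r$ on average. Derandomize both choices by conditional expectations, and let $v$ be the value of the better assignment. Then

$$v^*\le\big((4K)^r+\varepsilon R^r\big)\,v. \tag{11}$$

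Now put

$$b_r=\frac1{32B_r},\qquad\lambda=4B_r(\log(1/\varepsilon))^{r/2},\qquad R=\Big\lfloor\frac1{\varepsilon\lambda}\Big\rfloor .$$

For small $\varepsilon$, the integer $R$ is large enough for (10), and $1/(2\varepsilon\lambda)\le R\le1/\varepsilon$. In particular $R^{r-1}/\lambda\le1/(4\alpha(R))$. Moreover,

$$\varepsilon R^r\le\frac{R^{r-1}}\lambda,\qquad(4K)^r=\frac{\varepsilon^{-(r-1)}}{(2\lambda)^r}\le\frac{R^{r-1}}\lambda .$$

By (11), we have found in polynomial time an assignment with $v\ge2\alpha(R)v^*$. This implies P = NP. □

Manurangsi et al. (2022) point out that the hardness factor $O_r(\log R/R^{r-1})$ is implicit in Khot and Saket (2015). With that factor in place of (10), the same proof replaces $(\log(1/\varepsilon))^{r/2}$ by $\log(1/\varepsilon)$.

Since $K\ge1$ for small $\varepsilon$, Theorem 6 shows that exact optimization is NP-hard already for $r=2$ and four bins per variable. The exact solvability in Corollary 2 of Marella et al. (2015) therefore does not extend to general networks unless P = NP. The next result shows that extra bins are needed even for a much weaker guarantee on the loss.

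**Proposition 7.** *Let $\rho\ge1$ be a constant, and let the $h_j$ be part of the input. Unless P = NP, no polynomial-time algorithm always returns at most $h_j$ bins for each $X_j$ with loss at most $\rho\,\mathrm{OPT}$. This holds even for networks with only two continuous variables.*

*Proof.* Given $n\geq2$ distinct points in the plane and an integer $m$, it is NP-hard to decide whether $m$ axis-parallel lines avoiding the points can separate every pair of them (Călinescu et al. (2005)). Replace the coordinates by their ranks, and represent the point $(s,t)$ by the square $[s-1,s)\times[t-1,t)$. Separating lines then correspond to cuts on the grid $\delta_1=\delta_2=(0,1,\dots,n)$.

Let $(X_1,X_2)$ be uniform on the union of these squares, with an arrow from $X_1$ to $X_2$. Add $N=\lceil n(2\rho\log n+1)\rceil$ discrete children of $X_1$ and $X_2$, each equal to the index of the square containing $(X_1,X_2)$.

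For $i=1,2$ we have $\varphi_i\le1$, and $\nu_i$ has total mass $n$. By (3), each of these two families contributes at most $\log n$ to the loss. For a discretization on the grid, each discrete child contributes its entropy given the bins of $X_1$ and $X_2$. This is zero if the cuts separate all the points, and otherwise is at least $(2/n)\log2>1/n$.

Run the algorithm for all $h_1,h_2\le n$ with $h_1+h_2\le m+2$. If $m$ lines suffice, some run has loss at most $2\rho\log n$. If they do not, Theorem 1(i) shows that every run has loss at least $N/n\ge2\rho\log n+1$. Evaluating the losses to within $1/3$ distinguishes the two cases. □

## 4 Conclusions and future work

For a known DAG and a density that is constant on an initial grid, optimal cuts for all the continuous variables can be taken from that grid. The difficulty of finding them depends on the number $r$ of continuous variables in a family. For $r=1$ the exact optimum is computable in polynomial time. For each fixed $r\ge2$, a polynomial-time algorithm comes within $1+\varepsilon$ of the optimum with $O(\varepsilon^{-(1-1/r)})$ times the prescribed bins, and the exponent is optimal unless P = NP. These are worst-case results. The constants have not been optimized, and the algorithm has not been tested on data.

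Three questions remain open: (i) whether the logarithmic gap between Theorems 5 and 6 can be closed; (ii) whether the exponent is still optimal when the total number of continuous variables is bounded, since the proof of Theorem 6 uses arbitrarily many; (iii) whether a comparable guarantee is possible when the DAG must be learned together with the cuts.
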